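# Optimal Phase Correction on Complex Projective Space for Electron-Nuclear Double Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift models for ENDOR spectroscopy estimate a point of complex projective space, from which a spectrum is obtained by a phase correction. The available asymptotic theory uses the maximum method, which makes the real part as long as possible. This rule breaks down on a quadric, and we ask whether another rule is less sensitive to noise. For priors that contain no information on line shapes, we compare the maximum method with all measurable phase corrections. In the isotropic drift model with any number of batches, it is optimal up to a relative error that is exponentially small in the number of frequencies, away from the quadric. For small additive noise it exactly minimizes the mean phase error under the uniform prior, under every prior whose density increases with the distance from the quadric, and under every prior avoiding a neighbourhood of the quadric whose width has the smallest possible order. We also determine all minimizers. The proofs use closed chains of orthonormal frames, the isoperimetric theorem for real projective space and a contraction of the sphere.

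## 1 Introduction

Electron-nuclear double resonance (ENDOR) spectroscopy probes the magnetic nuclei near an unpaired electron. The spectrometer returns a complex signal whose phase depends on the apparatus and drifts during the experiment. The drift model of [PEH+21] therefore determines the frequency profile $\kappa\in\mathbb C^N$ only as a point of $\mathbb CP^{N-1}$. To report a result, one chooses a representative $I+i\omega$, whose real part is called the *spectrum* and whose imaginary part is called the *wave*. This choice is the *phase correction*.

Several rules are in use. One can make the signal real at a reference frequency, fit a parametric wave [PEH+21], or minimize an entropy, as is common in nuclear magnetic resonance [CWGG02]. The *maximum method* [WKH+23] maximizes $\|I\|$. Wiechers et al. [WZB+23] found its closed form, identified the quadric $\kappa^T\kappa=0$ on which it is singular, and proved a central limit theorem for the resulting spectrum. Park et al. [PJPH26] extended this theory to unknown noise covariance and compared estimators of $[\kappa]$. Both papers keep the phase correction fixed.

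No phase correction is continuous, an instance of the obstructions to canonicalization in [DLS24]. The singularities can be moved, however, and it is natural to ask which rule is the most stable. We know of no earlier lower bound over all rules. The usual Hunt–Stein argument would average a competing rule over the symmetry group of the problem, but circle-valued rules cannot be averaged. Indeed, the symmetric rule is not always the best, see Section 5.

We answer the question in two regimes. Throughout, the prior is invariant under real orthogonal maps and phase shifts, so it only specifies the distribution of $r=|\kappa^T\kappa|$.

Firstly, Section 3 treats a fixed noise level. For every convex increasing loss, the maximum method is exactly optimal on an explicit event (Theorem 3.2). In the isotropic drift model, it follows that no rule improves a moment of its phase error by more than a fraction $C\exp(-cNr^2\cos^4\delta)$, where $\delta$ is the estimation error in $\mathbb CP^{N-1}$ (Corollary 3.3).

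Secondly, Section 4 treats the limit of small noise, where we obtain exact optimality and uniqueness (Theorem 4.8). This includes the uniform prior, which concentrates on $r\asymp N^{-1/2}$ and is out of reach of Section 3. The reason is geometric: the set on which $\operatorname{Re}\kappa\perp\operatorname{Im}\kappa$ is a Clifford hypersurface, and it bisects $\mathbb RP^{2N-1}$ with least area. We deduce this from Viana's classification of isoperimetric regions [Via23] and an inequality for beta medians, proved in the Supplementary Information (SI). A contraction argument then carries the result to non-uniform priors.

### 1.1 Notation and Coordinates on the Complex Sphere

Let $N\ge4$, let $\mathcal S$ be the unit sphere of $\mathbb C^N$, and let $\mu$ be its uniform probability measure. Put
$$r=|\kappa^T\kappa|,\qquad s=\sqrt{1-r^2},\qquad \mathcal S^\circ=\{\kappa\in\mathcal S:0<r<1\}.$$
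The complement of $\mathcal S^\circ$ consists of two compact submanifolds, of codimensions $2$ and $N-1$. We write $|x|_\pi=\operatorname{dist}(x,\pi\mathbb Z)$ and
$$M(x+iy)=\begin{pmatrix}x&-y\\y&x\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

A *frame* is a real matrix $F=(f_1,f_2)$ with two orthonormal columns. Every $\kappa\in\mathcal S^\circ$ can be written as
$$\kappa=e^{it}K_a(F),\qquad K_a(F)=\cos a\,f_1+i\sin a\,f_2,\qquad 0<a<\pi/4,$$
with $r=\cos2a$ and $s=\sin2a$. The coordinates $(t,s,F)$ are unique up to $(t,F)\mapsto(t+\pi,-F)$.

Complete $F$ to an orthonormal basis $f_1,\dots,f_N$. Let $\partial_\beta$ be the derivative along $(\dot f_1,\dot f_2)=(f_2,-f_1)$. For $j\le2<k$, let $\partial_{jk}$ be the derivative along $\dot f_j=f_k$. The values of a covector $\xi$ on $\partial_t,\partial_s,\partial_\beta,\partial_{jk}$ are denoted by $\xi_t,\xi_s,\xi_\beta,\xi_{jk}$.

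**Lemma 1.1.** *Under $\mu$, the coordinate $s$ has density $(N-1)s^{N-2}$, and $(t,F)$ is uniform and independent of $s$. Moreover,*
$$r^2|\xi|^2=\xi_t^2+2s\xi_t\xi_\beta+\xi_\beta^2+4r^4\xi_s^2+\frac{2r^2}{1+r}\sum_k\xi_{1k}^2+\frac{2r^2}{1-r}\sum_k\xi_{2k}^2.\tag{1}$$
*The first three terms sum to $(\xi_t+s\xi_\beta)^2+r^2\xi_\beta^2$.*

*Proof.* Let $\eta=e^{it}(-\sin a\,f_1+i\cos a\,f_2)$. The vectors $i\kappa,\eta,i\eta,e^{it}f_k,ie^{it}f_k$ with $k\ge3$ form an orthonormal basis of the tangent space, and
$$\partial_t=i\kappa,\quad \partial_s=\frac{\eta}{2r},\quad \partial_\beta=-s\,i\kappa-r\,i\eta,\quad \partial_{1k}=\cos a\,e^{it}f_k,\quad \partial_{2k}=\sin a\,ie^{it}f_k.$$
This gives (1) and a volume element proportional to $(\cos a\sin a)^{N-2}$. ∎

## 2 Phase Corrections in the Drift Model

We use the centered model of [WZB+23].

**Definition 2.1 (Drift Model).** The observations are
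$$Y_b=\phi_b\kappa+\epsilon_b\in\mathbb C^N,\qquad b=1,\dots,B,$$
where $\kappa\in\mathcal S$, $\phi_b\in\mathbb C$, and the entries of the $\epsilon_b$ are independent $\mathcal N(0,\Sigma)$ variables in $\mathbb C=\mathbb R^2$. The model is *isotropic* if $\Sigma$ is a positive multiple of the identity.

**Definition 2.2 (Phase Correction).** A *phase correction* is a Borel map $\theta:\mathcal S\to\mathbb R/\pi\mathbb Z$ with $\theta(e^{i\lambda}\kappa)=\theta(\kappa)+\lambda$ for all $\lambda$. It is extended to nonzero vectors by normalization. Its *output* and its *phase error* are
$$I+i\omega=\pm e^{-i\theta(\kappa)}\kappa,\qquad \Delta_\theta(\kappa,\kappa')=|\theta(\kappa')-\theta(\kappa)|_\pi.$$

The output depends only on $[\kappa]$. As in [WZB+23], its sign is left to a separate step. No regularity is assumed. A continuous $\theta$ would lift to a real function on the simply connected $\mathcal S$, which is impossible along the loop $\lambda\mapsto e^{i\lambda}\kappa$.

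Two vectors are in *optimal position* if $\kappa^*\kappa'=\cos\delta\ge0$. The squared distance between their outputs, minimized over the sign, is then
$$2-2\cos\delta\,\cos\Delta_\theta(\kappa,\kappa').$$
Thus the rule affects the joint error of spectrum and wave only through a convex increasing function of $\Delta_\theta\in[0,\pi/2]$.

By [WZB+23], the maximum method is
$$\theta_{\max}(\kappa)=\tfrac12\operatorname{Arg}(\kappa^T\kappa)=t,$$
extended to a phase correction in any way on $\{r=0\}$. Its output satisfies $r=\|I\|^2-\|\omega\|^2$, and (1) gives $|\nabla\theta_{\max}|=1/r$. We write $\Delta_{\max}$ for its phase error.

If $\kappa'^T\kappa'=c\,(1+W)\,\kappa^T\kappa$ with $c>0$ and $\kappa^T\kappa\neq0$, then
$$\tfrac14|\operatorname{Im}W|\,1_{\{|W|\le1\}}\le\Delta_{\max}(\kappa,\kappa')\le\tfrac\pi2|W|.\tag{2}$$
Indeed, for $|W|\le1$ and $W\ne-1$, the principal argument of $1+W$ has modulus between $|\operatorname{Im}W|/2$ and $\arcsin|W|$. The remaining cases are trivial.

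## 3 Optimality at a fixed noise level

Let $\mathcal G$ be the compact group generated by $O(N)$ and complex conjugation. For $\kappa,\kappa'\in\mathcal S^\circ$ with frames $F,F'$, let $\gamma\in[0,\pi/2]$ be the smallest principal angle between the planes spanned by $F$ and $F'$. Thus $\cos\gamma$ is the operator norm of $F^TF'$. Both $\gamma$ and $\Delta_{\max}$ are invariant under $\mathcal G$.

### 3.1 Closed chains of frames

We arrange copies of a given pair in a closed chain. The signed phase errors along the chain then have a sum that does not depend on the rule. The existence of the chain is a block version of the positive semidefinite completion problem on a cycle, cf. [BJT93].

**Lemma 3.1.** *Let $C\in\mathbb R^{2\times2}$ have operator norm $\cos\gamma$ with $0<\gamma\le\pi/2$, and let $n\ge\pi/\gamma$ be even. There are frames $F_0,\dots,F_n=F_0$ in $\mathbb R^{12}$ with*
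$$F_j^TF_{j+1}=C\quad(j\text{ even}),\qquad F_j^TF_{j+1}=DC^TD\quad(j\text{ odd}).$$

*Proof.* First let $O_0,\dots,O_{n-1}\in O(2)$ have a product of determinant one, say $M(e^{in\varphi})$. Since $\cos\gamma\le\cos(\pi/n)$, the point $e^{i\varphi}\cos\gamma$ lies in the convex hull of the $n$-th roots of unity. Write it as a convex combination $\sum_{k=1}^3c_k\zeta_k$ of three such roots.

Stack the three blocks $\sqrt{c_k}\,M(\zeta_k^j)$ to obtain a frame $\tilde F_j$ in $\mathbb R^6$. Then $\tilde F_n=\tilde F_0$ and $\tilde F_j^T\tilde F_{j+1}=\cos\gamma\,M(e^{i\varphi})$. The frames
$$\tilde F_j\,M(e^{-ij\varphi})\,O_0\cdots O_{j-1}$$
therefore form a closed chain with consecutive products $\cos\gamma\,O_j$.

Now write $C=M(z_1)+M(z_2)D$. Its norm is $|z_1|+|z_2|$, so
$$C=\cos\gamma\,\big(cR_1+(1-c)R_2\big)$$
with $R_1,R_2\in O(2)$ and $c\in[0,1]$. For $l=1,2$, apply the construction above to the sequence alternating between $R_l$ and $DR_l^TD$. Its product has determinant one because $n$ is even. Stack the two chains with weights $\sqrt c$ and $\sqrt{1-c}$. ∎

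**Theorem 3.2.** *Let $N\ge12$, and let $(\kappa,\kappa')$ be a random pair in $\mathcal S^\circ$ whose law is $\mathcal G$-invariant. Put $\mathcal E=\{\Delta_{\max}\le\gamma/4\}$. For every phase correction $\theta$ and every convex nondecreasing $L:[0,\pi/2]\to\mathbb R$,*
$$\mathbb E\big[L(\Delta_\theta)1_{\mathcal E}\big]\ge\mathbb E\big[L(\Delta_{\max})1_{\mathcal E}\big].$$

*Proof.* By invariance and Jensen's inequality, it suffices to prove
$$\int_{\mathcal G}\Delta_\theta(g\kappa,g\kappa')\,dg\ge\Delta_{\max}(\kappa,\kappa')\tag{3}$$
for each fixed pair with $0<\Delta_{\max}\le\gamma/4$. Here $dg$ is the Haar probability measure.

Write $\kappa=e^{it}K_a(F)$ and $\kappa'=e^{i(t+d)}K_{a'}(F')$ with $|d|=\Delta_{\max}$. Put $\chi=\theta\circ K_a$ and $\chi'=\theta\circ K_{a'}$. For $g\in O(N)$,
$$\begin{aligned}\Delta_\theta(g\kappa,g\kappa')&=|d+\chi'(gF')-\chi(gF)|_\pi,\\ \Delta_\theta(g\bar\kappa,g\bar\kappa')&=|d+\chi(gFD)-\chi'(gF'D)|_\pi.\end{aligned}\tag{4}$$

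Let $n$ be the least even integer with $n\ge\pi/\gamma$. Then $n\le\pi/\gamma+2\le2\pi/\gamma$, so $n|d|\le\pi/2$. Take the chain of Lemma 3.1 for $C=F^TF'$, and define
$$d_j(g)=\begin{cases}d+\chi'(gF_{j+1})-\chi(gF_j),&j\text{ even},\\ d+\chi(gF_{j+1})-\chi'(gF_j),&j\text{ odd}.\end{cases}$$
The sum of the $d_j(g)$ telescopes to $nd$ modulo $\pi$. Hence $\sum_{j=0}^{n-1}|d_j(g)|_\pi\ge n|d|$.

For even $j$, the pair $(F_j,F_{j+1})$ has the same Gram matrix as $(F,F')$. For odd $j$, the pair $(F_{j+1},F_j)$ has the same Gram matrix as $(FD,F'D)$. Systems of vectors with equal Gram matrices differ by an orthogonal map. The mean of $|d_j(g)|_\pi$ over $O(N)$ is therefore that of the first line of (4) for even $j$, and that of the second line for odd $j$. Dividing by $n$ gives (3). ∎

### 3.2 The drift model with finitely many batches

In the isotropic model, the maximum likelihood estimator (MLE) $\hat\kappa$ is the leading eigenvector of $\sum_bY_bY_b^*$. We take it in optimal position with $\kappa$, write $\kappa^*\hat\kappa=\cos\delta$, and evaluate phase errors at $(\kappa,\hat\kappa)$.

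**Corollary 3.3.** *There are an absolute constant $c>0$ and constants $C_p$, depending only on $p\ge1$, with the following property. Consider the isotropic drift model with arbitrary $B$, noise level and fixed $\phi_1,\dots,\phi_B$. Let $\kappa$ be uniform on a level set $\{|\kappa^T\kappa|=r\}$ with $0<r<1$. Then every phase correction satisfies, almost surely,*
$$\mathbb E[\Delta_\theta^p\mid\delta]\ge\Big(1-C_p\,e^{-cNr^2\cos^4\delta}\Big)\,\mathbb E[\Delta_{\max}^p\mid\delta].$$

*Proof.* Almost surely the leading eigenvalue is simple, $\hat\kappa\in\mathcal S^\circ$ and $0<\delta<\pi/2$. By unitary equivariance, $\delta$ is independent of $\kappa$. Given both, we have
$$\hat\kappa=\cos\delta\,\kappa+\sin\delta\,v,$$
with $v$ uniform on the unit sphere of the complex orthogonal complement of $\kappa$. Theorem 3.2 thus applies conditionally on $\delta$, and it remains to bound the contribution of $\mathcal E^c$ to the risk of $\theta_{\max}$.

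Fix $\kappa$ and $\delta$, and put $\rho=\sqrt N\,r\cos^2\delta$. By enlarging $C_p$, we may assume that $\rho$ exceeds any given absolute constant. In particular, $N\ge12$. Constants may change from line to line. Inequality (2) holds with
$$W=\frac{2\tan\delta\;\kappa^Tv+\tan^2\delta\;v^Tv}{\kappa^T\kappa},\qquad |W|\le\frac{\sin\delta}{r\cos^2\delta}\big(2|\kappa^Tv|+|v^Tv|\big).$$

*Step 1: the probability of $\mathcal E^c$.* With $\eta$ from Lemma 1.1, let $u=v-(\eta^*v)\eta$ be the part of $v$ orthogonal to $f_1,f_2$. The plane of $\hat\kappa$ consists of the multiples of the vectors $\operatorname{Re}(e^{i\lambda}\hat\kappa)$. These have norm at most one, and their components orthogonal to $f_1,f_2$ are $\sin\delta\operatorname{Re}(e^{i\lambda}u)$. Hence
$$\sin^2\gamma\ge\tfrac12\sin^2\delta\,\big(1-|\eta^*v|^2-|u^Tu|\big).$$

The four functions $\kappa^Tv$, $v^Tv$, $\eta^*v$ and $u^Tu$ of $v$ are 2-Lipschitz with mean zero. By concentration on the sphere [Led01], each exceeds $x$ in modulus with probability at most $Ce^{-cNx^2}$. If none exceeds $x=r\cos^2\delta/40$, then
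$$\gamma\ge\tfrac12\sin\delta,\qquad \Delta_{\max}\le\tfrac{3\pi}{80}\sin\delta<\tfrac18\sin\delta.$$
Thus $\mathbb P(\mathcal E^c)\le Ce^{-c\rho^2}$.

*Step 2: comparison of moments.* Let $\varsigma^2=\mathbb E|W|^2$. The same tail bounds give $\varsigma\le C/\rho$. Invariance under $v\mapsto e^{i\lambda}v$ shows that the two summands of $W$ are orthogonal in $L^2$ and that $\mathbb EW^2=0$.

For $q\ge2$, the $L^q$ norm of a polynomial of degree at most two in a Gaussian vector is at most $C_q$ times its $L^2$ norm [Jan97]. For homogeneous polynomials this passes to the sphere, by independence of radius and direction. So $\|W\|_q\le C_q\varsigma$.

Since $\mathbb E(\operatorname{Im}W)^2=\varsigma^2/2$, Hölder's inequality gives $\mathbb E|\operatorname{Im}W|\ge c\varsigma$. By (2), $\mathbb E\Delta_{\max}\ge(c\varsigma-\varsigma^2)/4\ge c\varsigma/8$ for large $\rho$. Finally, the Cauchy–Schwarz inequality gives
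$$\mathbb E[\Delta_{\max}^p1_{\mathcal E^c}]\le C_p\varsigma^p\,\mathbb P(\mathcal E^c)^{1/2}\le C_pe^{-c\rho^2}\,\mathbb E\Delta_{\max}^p.\qquad∎$$

**Remark 3.4.** The conditional risk of $\theta_{\max}$ is constant on the level set, so it is minimax there up to the same factor.

Theorem 3.2 itself does not need isotropy. Let $T$ be the reflection of $\mathbb C$ in a principal axis of $\Sigma$, so that $TY_b=(T\phi_b)\bar\kappa+T\epsilon_b$. Suppose that $(\phi_b)_b$ is independent of $\kappa$ and the noise, and has the same law as $(T\phi_b)_b$. Then the MLE for known $\Sigma$, if almost surely unique, gives a $\mathcal G$-invariant pair $(\kappa,\hat\kappa)$.

## 4 Exact optimality for small noise

Suppose that the model is isotropic and that the mean of the $\phi_b$ is nonzero. Up to a complex factor, which does not affect any output, the average of the batches is
$$Z=\kappa+\sigma\epsilon,$$
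with $\epsilon$ standard normal in $\mathbb R^{2N}$. We state the main result for this observation and return to general drift estimators in Section 4.4.

**Definition 4.1 (Small-Noise Risk).** Let $\kappa$ be independent of $\epsilon$, with density $w(r)$ with respect to $\mu$, where $w:(0,1)\to[0,\infty)$ is lower semicontinuous. For $p\ge1$, let $m_p=\mathbb E|\mathcal N(0,1)|^p$ and define
$$R_p(\theta)=\liminf_{\sigma\to0}\frac{\mathbb E\,\Delta_\theta(\kappa,Z)^p}{m_p\sigma^p}.$$
The open set $\{\kappa\in\mathcal S^\circ:w(r)>0\}$ is denoted by $\mathcal O$.

For every unitary matrix $U$,
$$R_p(\theta_{\max}\circ U)=\int w(r(\kappa))\,r(U\kappa)^{-p}\,d\mu(\kappa),\tag{5}$$
and the lower limit is a limit. If the integral is finite, this follows from (2) by dominated convergence. Otherwise it follows from Fatou's lemma.

Let $r_N\in(0,1)$ be the solution of
$$\frac{s(4-s)}{N-2}=\frac{2r^2}{1+r}.\tag{6}$$
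It is unique because the left side decreases in $r$ and the right side increases. We have $r_N\sim\sqrt{3/(2N)}$ as $N\to\infty$.

**Assumption 4.2.** At least one of the following holds:

- (a) $r^{1-p}w(r)$ is nondecreasing;
- (b) $w$ vanishes on $(0,r_N]$;
- (c) $p\ge2$.

### 4.1 From phase errors to perimeters

We refer to [AFP00] for sets of finite perimeter. Where $A\subset\mathcal S$ has locally finite perimeter, define the measure
$$P_A=\frac{\pi}{2\operatorname{vol}(\mathcal S)}\,|\nabla1_A|,$$
and let $\xi$ denote the unit conormal of $A$. We call $A$ *balanced* if $iA=\mathcal S\setminus A$ up to a null set. A balanced set is antipodally symmetric and has measure $1/2$.

Each phase correction gives a balanced set $A_\theta=\{\theta\in[0,\pi/2)\}$. By Fubini's theorem along the circles $e^{i\lambda}\kappa$, this set determines $\theta$ almost everywhere. For the maximum method it is $A_{\max}=\{\operatorname{Im}\kappa^T\kappa>0\}$, up to a null set. Its boundary consists of two level sets of $t$, so the coarea formula gives
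$$\int g(r)\,dP_{A_{\max}}=\int\frac{g(r)}r\,d\mu\qquad(g\ge0).\tag{7}$$

The next lemma uses the standard difference quotient argument, cf. [BBM01]. If $e^{2i\theta}$ is a Sobolev function, we define the real vector field $\nabla\theta$ by $\nabla e^{2i\theta}=2ie^{2i\theta}\nabla\theta$.

**Lemma 4.3.** *Let $\theta$ be a phase correction. All integrals below are over $\mathcal O$.*

1. *If $R_1(\theta)<\infty$, then $A_\theta$ has locally finite perimeter in $\mathcal O$ and $R_1(\theta)\ge\int w\,dP_{A_\theta}$.*
2. *If $p>1$ and $R_p(\theta)<\infty$, then $e^{2i\theta}\in W^{1,p}_{\rm loc}(\mathcal O)$ and $R_p(\theta)\ge\int w|\nabla\theta|^p\,d\mu$.*
3. *If $e^{2i\theta}\in W^{1,1}_{\rm loc}(\mathcal O)$, then $A_\theta$ has locally finite perimeter in $\mathcal O$, and $\int g(r)\,dP_{A_\theta}\le\int g(r)|\nabla\theta|\,d\mu$ for every lower semicontinuous $g\ge0$.*

*Proof.* Let $f$ be bounded and measurable on $\mathcal S$, extended by normalization. For fixed $\epsilon$, the quotient $(f(\kappa+\sigma\epsilon)-f(\kappa))/\sigma$ converges in the sense of distributions to the derivative $\partial_\epsilon f$ along the tangential part of $\epsilon$. The weight $w$ is lower semicontinuous and locally bounded away from zero in $\mathcal O$. Weak lower semicontinuity and Fatou's lemma therefore give
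$$\liminf_{\sigma\to0}\sigma^{-p}\,\mathbb E|f(Z)-f(\kappa)|^p\ge\mathbb E_\epsilon\int w\,|\partial_\epsilon f|^p\,d\mu.$$
For $p=1$, the integral denotes a weighted total variation.

If the left side is finite, the integral is finite for $2N$ linearly independent values of $\epsilon$. So $f$ is locally of bounded variation if $p=1$, and locally in $W^{1,p}$ if $p>1$. For real $f$, the right side is then $m_p\int w|\nabla f|^p\,d\mu$.

For (1.), observe that exactly one of $e^{i\lambda}\kappa$ and $e^{i\lambda}Z/\|Z\|$ lies in $A_\theta$ for a fraction $\frac2\pi\Delta_\theta(\kappa,Z)$ of all $\lambda$. The law of $(\kappa,Z)$ is invariant under a common phase shift. Hence $\mathbb E\Delta_\theta=\frac\pi2\mathbb E|f(Z)-f(\kappa)|$ with $f=1_{A_\theta}$.

For (2.), take $f=e^{2i\theta}$ and use $|f(Z)-f(\kappa)|\le2\Delta_\theta$ together with $|\partial_\epsilon f|=2|\langle\nabla\theta,\epsilon\rangle|$.

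For (3.), approximate $1_{[0,\pi/2)}$ on $\mathbb R/\pi\mathbb Z$ by smooth functions $h$ of total variation $2$. Along each circle $e^{i\lambda}\kappa$, the angle $\theta$ is uniform while $r$ and $|\nabla\theta|$ are constant. Hence
$$\int g\,|\nabla(h\circ\theta)|\,d\mu=\frac2\pi\int g\,|\nabla\theta|\,d\mu,$$
and lower semicontinuity of the variation finishes the proof. ∎

A *shell* is a set $\{x<r<y\}\subset\mathcal S^\circ$. We call $A$ *flat* on a shell if $\xi_s$ and all $\xi_{jk}$ vanish $P_A$-almost everywhere there.

**Lemma 4.4.** *If $A_\theta$ is flat on a shell, then $\theta-\theta_{\max}$ is almost everywhere constant on it.*

*Proof.* Regard $1_{A_\theta}$ as a function of $t$, $s$ and $(f_1,\dots,f_N)\in SO(N)$. As a distribution, it is annihilated by $\partial_s$ and by the left-invariant fields generating rotations in the planes $(j,k)$ with $j\le2<k$. These fields generate the Lie algebra $\mathfrak{so}(N)$, so the function depends only on $t$. Since $\theta=t+\theta(K_a(F))$, the second summand is almost everywhere constant. ∎

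### 4.2 Three perimeter inequalities

We use the following theorem of Viana [Via23, Corollary 1.3], lifted to the sphere. *Among antipodally symmetric subsets of a round sphere with prescribed volume, perimeter minimizers exist, and each is of the form $\{x_1^2+\dots+x_k^2>c\}$ up to an orthogonal map and a null set.* The theorem does not identify the best $k$, which is examined numerically in [Via23] in dimensions up to ten. Lemma A.1 in the SI identifies it in the case we need.

**Lemma 4.5.** *Every balanced set $A$ satisfies $P_A(\mathcal S^\circ)\ge P_{A_{\max}}(\mathcal S^\circ)$. Equality implies $A=U^{-1}A_{\max}$ up to a null set, for some unitary $U$.*

*Proof.* Removing submanifolds of codimension at least two does not change perimeters. By Viana's theorem and Lemma A.1, the symmetric sets of measure $1/2$ and least perimeter are the sets $\{q>0\}$, where $q$ is a quadratic form on $\mathbb R^{2N}$ with eigenvalues $1$ and $-1$, each of multiplicity $N$. The form $\operatorname{Im}\kappa^T\kappa=2(\operatorname{Re}\kappa)^T\operatorname{Im}\kappa$ is of this type, which proves the inequality.

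In the case of equality, $A=\{q>0\}$. This set determines $q$, because its points farthest from the boundary span the positive eigenspace. Since $A$ is balanced, $q(i\kappa)=-q(\kappa)$. Thus $q(\kappa)=\operatorname{Im}(\kappa^TH\kappa)$ with $H$ complex symmetric. Takagi's factorization gives $H=U^T\Lambda U$ with $U$ unitary and $\Lambda\ge0$ diagonal. The eigenvalues of $q$ are $\pm\Lambda_{jj}$, so $\Lambda$ is the identity. ∎

To reach other priors, we contract $\mathcal S^\circ$ onto a shell. A single contraction distorts the mixed term in (1). We compensate by combining it with a second contraction that reverses $t$.

**Lemma 4.6.** *Let $0<x<1$, and let $A$ be balanced with locally finite perimeter in $\{x<r<1\}$. Then*
$$\int_{\{x<r<1\}}\frac{r\,dP_A}{\sqrt{r^2-x^2}}\ge\int_{\{x<r<1\}}\frac{r\,dP_{A_{\max}}}{\sqrt{r^2-x^2}}.$$
*The right side is finite, and equality implies that $A$ is flat on this shell.*

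*Proof.* Put $\tau=\sqrt{1-x^2}$ and $\alpha_\pm=(1\pm\tau)/2$. The maps
$$\Psi_\pm(t,s_*,F)=(\pm t,\tau s_*,F)$$
are diffeomorphisms from $\mathcal S^\circ$ onto the shell. By Lemma 1.1, both multiply volume by $\tau^{N-1}$. Since $\Psi_\pm(i\kappa)=\pm i\Psi_\pm(\kappa)$, the sets $A_\pm=\Psi_\pm^{-1}(A)$ are balanced.

Consider a point of the shell with parameters $r,s$. Both preimages have parameters
$$s_*=s/\tau,\qquad r_*=\sqrt{r^2-x^2}/\tau<r.$$
The pullback $\Psi_\pm^*\xi$ has components $(\pm\xi_t,\tau\xi_s,\xi_\beta,\xi_{jk})$. Because $(\alpha_+-\alpha_-)s_*=s$, formula (1) gives
$$\sum_\pm\alpha_\pm r_*^2|\Psi_\pm^*\xi|^2=\xi_t^2+2s\xi_t\xi_\beta+\xi_\beta^2+4r_*^4\tau^2\xi_s^2+\frac{2r_*^2}{1+r_*}\sum_k\xi_{1k}^2+\frac{2r_*^2}{1-r_*}\sum_k\xi_{2k}^2.$$
The last three coefficients are strictly smaller than those in (1). For $|\xi|=1$, concavity of the square root therefore gives
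$$\sum_\pm\alpha_\pm|\Psi_\pm^*\xi|\le r/r_*,$$
with strict inequality unless $\xi_s$ and all $\xi_{jk}$ vanish. Lemma 4.5 and a change of variables now yield
$$P_{A_{\max}}(\mathcal S^\circ)\le\sum_\pm\alpha_\pm P_{A_\pm}(\mathcal S^\circ)=\tau^{1-N}\int\sum_\pm\alpha_\pm|\Psi_\pm^*\xi|\,dP_A\le\tau^{2-N}\int\frac{r\,dP_A}{\sqrt{r^2-x^2}},$$
with integrals over the shell. For $A=A_{\max}$, the sets $A_\pm$ are $A_{\max}$ and its complement, and $\xi$ is a multiple of $dt$. Both inequalities are then equalities. ∎

Away from the quadric, closed curves can play the role of the chains in Section 3.

**Lemma 4.7.** *Let $g\ge0$ be lower semicontinuous on $(0,1)$ and vanish on $(0,r_N]$. Let $A$ be balanced with locally finite perimeter in $\{g(r)>0\}$. Then*
$$\int g(r)\,dP_A\ge\int\frac{g(r)}r\,d\mu.$$
*If both sides are equal and finite, then $A$ is flat on every shell contained in $\{g(r)>0\}$.*

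*Proof.* Regard $\kappa$ as a function of $t$, $s$ and $Q=(f_1,\dots,f_N)\in O(N)$. With $q=s/4$ and the standard basis vectors $e_j$, put
$$u_1=\sqrt q\,e_1+\sqrt{1-q}\,e_3,\qquad u_2=\sqrt q\,e_2+\sqrt{1-q}\,e_4,\qquad \Omega_s=4(u_2u_1^T-u_1u_2^T).$$
The flow $(t,s,Q)\mapsto(t+\lambda,s,Qe^{\lambda\Omega_s})$ preserves $s$ and the product measure lying over $\mu$. Since $e^{\pi\Omega_s/2}$ is the identity, it sends $\kappa$ to $i\kappa$ in time $\pi/2$. Its velocity on the sphere is
$$X=\partial_t+s\,\partial_\beta+\sqrt{s(4-s)}\,(\partial_{14}-\partial_{23}).$$

Let $\mathbb E'$ denote the average over the completions $f_3,\dots,f_N$. Let $k(r)\ge0$ be continuous with compact support in $\{g>0\}$. For smooth $f$, integration along the flow gives
$$\int k\,|f(i\kappa)-f(\kappa)|\,d\mu\le\frac\pi2\int k\;\mathbb E'|df(X)|\,d\mu.$$
Strict approximation and Reshetnyak's continuity theorem [AFP00] extend this to $f=1_A$. Letting $k$ increase to $g/r$, we obtain
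$$\int\frac gr\,d\mu\le\int\frac gr\;\mathbb E'|\xi(X)|\,dP_A.$$
Changing the sign of $f_3$ or $f_4$ removes the cross terms in $\xi(X)^2$, so
$$\mathbb E'\xi(X)^2=(\xi_t+s\xi_\beta)^2+\frac{s(4-s)}{N-2}\sum_{j,k}\xi_{jk}^2.$$
For $r>r_N$, this is at most $r^2$ by (1) and (6). The inequality is strict unless $\xi_s$ and all $\xi_{jk}$ vanish. Both assertions follow. ∎

### 4.3 Optimality and uniqueness of the maximum method

**Theorem 4.8.** *Under Assumption 4.2, every phase correction satisfies*
$$R_p(\theta)\ge R_p(\theta_{\max})=\int w(r)\,r^{-p}\,d\mu.$$
*If $p=1$ and the prior is uniform, the minimizers are exactly the rules $\theta_{\max}\circ U$ with $U$ unitary, up to null sets. In every other case in which the minimum is finite, a minimizer differs from $\theta_{\max}$ by a constant almost everywhere on each component of $\mathcal O$.*

*Proof.* Write $R^*=\int wr^{-p}\,d\mu$, which equals $R_p(\theta_{\max})$ by (5). We may assume $R_p(\theta)<\infty$.

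In cases (a) and (b), put $g=r^{1-p}w$. Here $R^*<\infty$, because $g$ is bounded near zero and both $1/r$ and $w$ are $\mu$-integrable. It suffices to show
$$\int g\,dP_{A_\theta}\ge\int\frac gr\,d\mu=R^*.\tag{8}$$
For $p=1$, the claimed inequality then follows from Lemma 4.3. For $p>1$, the same lemma and Hölder's inequality give
$$R^*\le\int wr^{1-p}|\nabla\theta|\,d\mu\le R_p(\theta)^{1/p}(R^*)^{1-1/p}.\tag{9}$$
In either case, a minimizer gives equality in (8).

*Case (a).* The function $g$ is nondecreasing and left-continuous, so $g(r)=g(0+)+\int_{(0,r)}dg$. Insert the elementary identity
$$1=\frac2\pi\int_y^r\frac r{\sqrt{r^2-x^2}}\;\frac{y\,dx}{x\sqrt{x^2-y^2}}\qquad(0<y<r).$$
Tonelli's theorem gives
$$g(r)=g(0+)+\int_0^r\frac{r\,h(x)}{\sqrt{r^2-x^2}}\,dx,\qquad h(x)=\frac2\pi\int_{(0,x)}\frac{y\,dg(y)}{x\sqrt{x^2-y^2}}\ge0.$$
Here $h(x)>0$ exactly when $g(x)>g(0+)$, and then $\{x<r<1\}\subset\mathcal O$. Now (8) follows from Lemmas 4.5 and 4.6 together with (7).

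Suppose that $\theta$ is a minimizer. By Lemmas 4.6 and 4.4, $\theta-\theta_{\max}$ is constant on $\{x<r<1\}$ for almost every $x$ with $h(x)>0$. If $g(0+)=0$, these shells exhaust $\mathcal O$.

If $g(0+)>0$, Lemma 4.5 gives $\theta=\theta_{\max}\circ U$. Consider the rational function $(U\kappa)^T(U\kappa)/\kappa^T\kappa$. If $g$ is not constant, it has constant argument on an open cone. If $p>1$, equality in Hölder's inequality in (9) makes $r|\nabla\theta|$ constant, so it has constant modulus. In both situations the function is constant, and so is $\theta-\theta_{\max}$. Only $p=1$ with $w\equiv1$ remains, and there every $U$ gives a minimizer by (5).

*Case (b).* Inequality (8) and the assertion on minimizers follow from Lemmas 4.7 and 4.4.

*Case (c).* On a component of $\mathcal O$, the difference $\chi=\theta-t$ is a function of $(s,F)$, and $e^{2i\chi}\in W^{1,2}_{\rm loc}$ by Lemma 4.3. Circle-valued $W^{1,2}$ maps on a ball have real $W^{1,2}$ lifts, unique up to constants [BZ88]. The space of frames is simply connected for $N\ge4$, so we may take $\chi$ to be real-valued and in $W^{1,2}_{\rm loc}$ on the whole component.

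Then $\partial_\beta\chi$ has mean zero over $F$ for almost every $s$. By (1), $r|\nabla\theta|\ge1+s\,\partial_\beta\chi$, with equality only where $\nabla\chi=0$. Jensen's inequality shows that the mean of $|\nabla\theta|^p$ over almost every level set is at least $r^{-p}$, with equality only if $\nabla\chi=0$ there. Integrate against the prior and apply Lemma 4.3. ∎

**Example 4.9.** Let $\kappa$ be the normalization of $e^{i\lambda}(x+i\tau y)$, where $x,y$ are standard normal in $\mathbb R^N$, $\lambda$ is uniform, all three are independent, and $0<\tau\le1$. This describes a Gaussian spectrum with a Gaussian wave of relative size $\tau$. Integrating out the radius gives
$$w(r)\propto\int_0^{2\pi}\Big(1-\frac{1-\tau^2}{1+\tau^2}\,r\cos\lambda\Big)^{-N}d\lambda.$$
This is an even convex function of $r$, so (a) holds with $p=1$ for every $\tau$.

Case (b) puts no condition on the shape of $w$. For $N=500$ we have $r_N<0.057$. It therefore covers all $p\ge1$ and all $w$ under which the output of the maximum method satisfies $\|\omega\|\le0.94\|I\|$.

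### 4.4 Confidence regions for spectrum and wave

Where $\theta$ is differentiable, its output map has differential
$$v\mapsto e^{-i\theta}\big(v-d\theta(v)\,i\kappa\big),\qquad\kappa^*v=0.$$
Since $d\theta(i\kappa)=1$, the singular values are $1$, with multiplicity $2N-3$, and $|\nabla\theta|$. The central limit theorems of [WZB+23, PJPH26] provide asymptotic confidence ellipsoids for $[\kappa]$. The delta method turns them into ellipsoids for $(I,\omega)$ whose $(2N-2)$-dimensional volume is larger by the factor $|\nabla\theta|$. This factor depends neither on the estimator nor on $\Sigma$.

**Corollary 4.10.** *Suppose that $w$ is nondecreasing or vanishes on $(0,r_N]$. Among all phase corrections with $e^{2i\theta}\in W^{1,1}(\mathcal S)$, the maximum method minimizes the mean volume inflation $\int w|\nabla\theta|\,d\mu$.*

*Proof.* Combine part (3.) of Lemma 4.3 with (8) for $p=1$. The proof of (8) used only that $A_\theta$ is balanced with locally finite perimeter in $\mathcal O$. ∎

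**Remark 4.11.** For $w\equiv1$, this says that the maximum method has the least volume among $W^{1,1}$ sections of the circle bundle $\mathbb RP^{2N-1}\to\mathbb CP^{N-1}$. Problems of this kind go back to [GZ86]. The analogous question for $N=2$ concerns singular unit vector fields on the two-sphere, for which see [BCJ08].

## 5 Failure of the maximum method near the quadric

For $p<2$, symmetry of the prior alone does not imply optimality. By Lemma 1.1, $c_{N,p}=\int r^{-p}\,d\mu$ is then finite, and
$$c_{N,1}=\sqrt\pi\,\frac{\Gamma((N+1)/2)}{\Gamma(N/2)}\sim\sqrt{\pi N/2}.$$

**Theorem 5.1.** *Let $1\le p<2$. Suppose that $w$ is nonincreasing and not constant, or that $w$ vanishes for $r\ge c_{N,p}^{-1/p}$. Then $R_p(\theta_{\max}\circ U)<R_p(\theta_{\max})$ for some unitary $U$.*

*Proof.* The mean of (5) over the unitary group is $c_{N,p}$. Under either hypothesis $\int wr^{-p}\,d\mu>c_{N,p}$. In the first case this is Chebyshev's association inequality, and in the second it holds pointwise on $\mathcal O$. ∎

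Thus, for $p=1$ and the priors $w\propto r^\alpha$ with $\alpha>-2$, the maximum method is optimal exactly when $\alpha\ge0$. Moreover, the threshold $r_N\sim\sqrt{3/(2N)}$ in Assumption 4.2(b) cannot be replaced by any number below $1/c_{N,1}\sim\sqrt{2/(\pi N)}$. It is therefore asymptotically sharp within the factor $\sqrt{3\pi/4}<1.54$.

## 6 Outlook

Away from the quadric, an appreciable improvement on the maximum method has to use information that is not orthogonally invariant, such as positivity of peaks or the parametric wave of [PEH+21]. Our results do not limit the gain from such information. They concern spectrum and wave jointly, and they do not cover the subsequent choice of sign.

Three questions remain open. For $1<p<2$, the uniform prior is covered by neither Theorem 4.8 nor Theorem 5.1. For $p\ge2$ and the uniform prior, every rule has infinite small-noise risk, so a comparison requires a different normalization. Finally, we do not know whether the maximum method exactly minimizes the mean phase error under the uniform prior at every noise level.

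## Supplementary Information

### A Technical lemma for Section 4.2

In this section, put $a=k/2$ and $b=N-a$ for $1\le k\le2N-1$. Under $\mu$, the sum $X$ of the squares of $k$ real coordinates has the $\operatorname{Beta}(a,b)$ distribution. The function $T=\arcsin\sqrt X$ has unit gradient. Hence the perimeter of $\{X>x\}$, divided by $\operatorname{vol}(\mathcal S)$, is the density of $T$ at $\arcsin\sqrt x$:
$$\varphi_a(x)=\frac{2\Gamma(N)}{\Gamma(a)\Gamma(b)}\,x^{a-1/2}(1-x)^{b-1/2}.$$

**Lemma A.1.** *Let $\nu_a$ be the median of $\operatorname{Beta}(a,b)$. If $a\ne N/2$, then $\varphi_a(\nu_a)>\varphi_{N/2}(1/2)$.*

*Proof.* By symmetry, assume $a<b$. We compare $\nu_a$ with
$$x_a=\frac{a-1/4}{N-1/2},$$
a modification of the approximation $(a-1/3)/(N-2/3)$ in [Ker11]. Note that $1-x_a=x_b$.

*Step 1: $\nu_a<x_a$ for $a\ge1$.* Let $G(a)$ be the distribution function of $\operatorname{Beta}(a,N-a)$ at $x_a$. We have $G(b)=1-G(a)$, and $b-a$ is a positive integer. To obtain $G(a)>1/2$, it therefore suffices to show $G(j)>G(j+1)$ for all real $j\ge1$ with $l=N-1-j\ge1$.

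Put $y(x)=x^j(1-x)^l$ and $K=\Gamma(N)/(\Gamma(j+1)\Gamma(l+1))$. The two beta densities are $Kjy/x$ and $Kly/(1-x)$, and their distribution functions differ by $Ky$. Using this at both $x_j$ and $x_{j+1}$ gives
$$\frac2K\big(G(j)-G(j+1)\big)=y(x_j)+y(x_{j+1})-\int_{x_j}^{x_{j+1}}\Big(\frac jx+\frac l{1-x}\Big)y\,dx.$$
Substitute
$$u=(N-\tfrac12)x=j+\tfrac14+z,\qquad v=(N-\tfrac12)(1-x)=l+\tfrac14-z,\qquad|z|\le\tfrac12,$$
and write the boundary terms as $\int_{-1/2}^{1/2}\frac d{dz}(2zy)\,dz$. The right side becomes $(N-\frac12)^{1-N}\big(J(j,l)+J(l,j)\big)$, where
$$J(j,l)=\int_{-1/2}^{1/2}q(z)\,u^{j-1}v^l\,dz,\qquad q(z)=(1-2z)(z+\tfrac14).$$

The logarithmic derivative of $u^{j-1}v^l$ is at least $-l/(l-\frac14)\ge-\frac43$. So $u^{j-1}v^le^{4z/3}$ is nondecreasing. The function $q$ changes sign once, from negative to positive, at $z=-\frac14$. Hence $J(j,l)$ is at least a positive multiple of $\int_{-1/2}^{1/2} q(z)e^{-4z/3}\,dz$.

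The negative part of $q$ has mass $11/192$. The positive part has mass $27/192$ and barycentre $1/8$. By Jensen's inequality, the last integral is at least
$$\frac{27e^{-1/6}-11e^{2/3}}{192}>0,$$
since $e^{5/6}<2.31<27/11$. The same argument applies to $J(l,j)$.

*Step 2: $\nu_a<x_a$ for $a=1/2$.* Here $b\ge7/2$ and $x_a=1/(4b)$. We use the classical bound $\Gamma(b+\frac12)^2\ge(b-\frac14)\Gamma(b)^2$. It holds because the quotient of the two sides decreases under $b\mapsto b+1$ and tends to one. With Bernoulli's inequality,
$$G(\tfrac12)=\frac{2\Gamma(b+\frac12)}{\sqrt\pi\,\Gamma(b)}\int_0^{1/(2\sqrt b)}(1-z^2)^{b-1}\,dz\ge\frac1{12\sqrt\pi}\sqrt{1-\frac1{4b}}\,\Big(11+\frac1b\Big).$$
This exceeds $1/2$, because $(1-\frac1{4b})(121+\frac{22}b)>118>36\pi$.

*Step 3: $\varphi_a(\nu_a)\ge\varphi_a(x_a)$.* The function $\varphi_a$ decreases to the right of $x^*=(a-\frac12)/(N-1)<\frac12$. By Steps 1 and 2, it suffices to show $\nu_a\ge x^*$, which is trivial for $a=1/2$.

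Otherwise, let $f(t)=\varphi_a(\sin^2t)$ be the density of $T$, and put $t^*=\arcsin\sqrt{x^*}<\pi/4$. For $0<z<t^*$,
$$\frac d{dz}\log\frac{f(t^*+z)}{f(t^*-z)}=2(N-1)\sin(2t^*)\left(\frac{x^*}{x^*-\sin^2z}-\frac{1-x^*}{1-x^*-\sin^2z}\right)>0.$$
Thus $f(t^*+z)\ge f(t^*-z)$, and $\mathbb P(T\le t^*)\le1/2$.

*Step 4: $\varphi_a(x_a)>\varphi_{N/2}(1/2)$.* Up to an additive constant depending only on $N$,
$$\log\varphi_a(x_a)=h(a)+h(N-a),\qquad h(a)=(a-\tfrac12)\log(a-\tfrac14)-\log\Gamma(a).$$
Since $x_{N/2}=1/2$, it suffices to show that $h$ is strictly convex. With $z=a-\frac14$ and $H(z)=1/z+1/(4z^2)$,
$$h''(a)=H(z)-\sum_{m\ge0}\big(z+m+\tfrac14\big)^{-2}.$$
For $z>0$,
$$H(z)-H(z+1)-\big(z+\tfrac14\big)^{-2}=\frac{4z^2+14z+1}{4z^2(z+1)^2(4z+1)^2}>0.$$
Summing over $z,z+1,\dots$ gives $h''(a)>0$. ∎
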